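# Monadic second order synthesis for data words with infinitely many processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that synthesis on data words is decidable when System and Environment each own infinitely many processes and share finitely many. Specifications are written in monadic second order logic with a finiteness predicate, where the order may be tested only inside a process or between actions on shared processes. It follows that one can decide whether a single strategy, with an unlimited supply of processes, wins against every finite number of Environment processes without knowing that number.

## 1 Introduction

Church's synthesis problem [6] asks for a program that meets a specification however its environment behaves. Büchi and Landweber [5] solved it for monadic second order logic (MSO) over finite alphabets. When the set of participants is open-ended, executions are better described by data words [3], in which each action carries the name of a process.

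Bérard, Bollig, Lehaut and Sznajder [2], and then Grange and Lehaut [10], studied synthesis for first order logic on data words. They found two causes of undecidability, each effective with two variables only: sharing unboundedly many processes between the players, and comparing the positions of actions of different processes. This led Grange and Lehaut to propose the local order $\lesssim$, which only relates actions of the same process.

The positive results in this line of work concern finitely many processes, whose numbers are chosen in System's favour and known to it. But a server does not choose how many clients it has, and new clients may keep arriving forever. We therefore give each player an infinite supply of processes. This is the *dynamic* setting, which [2] distinguishes from the parameterized one and does not treat.

We show that synthesis in this setting is decidable for all of MSO with $\lesssim$. We also allow a predicate for finiteness, and finitely many shared processes whose actions are totally ordered. The finiteness predicate lets us handle a finite but unknown number of participants. The shared processes let us combine requirements on the whole population with an ordinary $\omega$-regular protocol.

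These winning conditions are far from $\omega$-regular. The property "infinitely many processes act infinitely often" is $\Pi^0_4$-complete, whereas $\omega$-regular sets are Boolean combinations of $\Sigma^0_2$ sets. We build strategies in two steps. A player first chooses how its processes should behave with the help of oracles, namely iterated halting problems relative to the opponent's moves. We then remove the oracles one at a time. The player acts on guesses, and hides the processes spent on wrong guesses among behaviours too frequent for the specification to count.

## 2 Preliminaries

**Data words.** Fix a finite alphabet of actions $A=A_S\uplus A_E$ and three disjoint sets of processes. The sets $\mathbb P_S$ and $\mathbb P_E$ of *private* processes are copies of $\mathbb N$, and the set $\mathbb P_{SE}$ of *shared* processes is finite. The moves of System form the set $\Sigma_S=A_S\times(\mathbb P_S\cup\mathbb P_{SE})$, and $\Sigma_E$ is defined likewise. A *data word* is a finite or infinite word over $\Sigma=\Sigma_S\cup\Sigma_E$. The *local word* of a process is the sequence of its actions.

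**Logic.** As in [2, 10], a data word is a structure with one element per position and one per process, including idle processes. Unary predicates give the actions and the three kinds of processes. The equivalence $\sim$ groups each process with its positions. We write $x\lesssim y$ if $x$ precedes $y$ on the same process, and $x<_{\rm sh}y$ if $x$ precedes $y$ and both lie on shared processes.

The logic $\mathrm{MSO}[\lesssim]$ is MSO over all these predicates. The logic $\mathrm{MSO}[\lesssim,\mathrm{Fin}]$ also has atoms $\mathrm{Fin}(Y)$, which state that the set $Y$ is finite.

**Synthesis.** We keep the asynchronous semantics of [2, 10]. A *strategy* is a map $\mathcal S:\Sigma^*\to\Sigma_S\cup\{\varepsilon\}$.

- A data word $w$ is *compatible* with $\mathcal S$ if each System move in $w$ is the value of $\mathcal S$ on the preceding prefix, and $\mathcal S(w)=\varepsilon$ when $w$ is finite.
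- It is *fair* if it contains infinitely many System moves, or $\mathcal S$ returns $\varepsilon$ on all but finitely many of its prefixes.

The strategy is *winning* for $\varphi$ if all compatible fair data words satisfy $\varphi$. The problem $\mathrm{DynSynth}(\mathcal L)$ asks, given $A$, $\mathbb P_{SE}$ and $\varphi\in\mathcal L$, whether there is a winning strategy.

A strategy is *uniformly winning* if, for every finite $Y\subseteq\mathbb P_E$, it is winning when $\mathbb P_E$ is replaced by $Y$. System keeps its infinite supply. We call the corresponding problem $\mathrm{UnifSynth}(\mathcal L)$.

The two problems differ. Say that a process has a pending job if it has played *start* but not *stop*, and require that exactly one of the players has a pending job in the limit. With infinitely many processes, Environment wins by copying System. Yet System wins uniformly, by keeping a job pending exactly when Environment has none.

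**Known results.** Suppose that no process is shared, and ask whether System wins for *some* finite numbers of private processes. This is decidable for $\mathrm{FO}[\sim]$ and undecidable for $\mathrm{FO}^2[\sim,<]$ [10]. Decidability was extended in [11] to the prefix fragment of $\mathrm{FO}[\lesssim]$, which cannot express that every request of a process is followed by an answer. Both decidability proofs compute cutoffs. Over infinite data domains, positive results are known for deterministic automata as specifications [4, 8], for controllers with a bounded number of registers [8], and for games where only one player handles data [9].

Our proof uses several ideas from other areas. The two preorders on the loops of an automaton are Wagner's [17]. Selivanov [14] uses iterated preorders to classify $\omega$-regular partitions, and Kihara and Montalbán [12] relate iterated labelled trees to Turing jumps. Removing oracles from a construction is familiar from computable structure theory [1]. The thresholds of Lemma 5 adapt those of [10, Lemma 1], and Lemma 11 adapts Walukiewicz's treatment of pushdown games [18].

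**Contributions.** Table 1 shows our results in bold. The main new step is an effective passage from one process to infinitely many (Lemmas 6 and 7). Without $\mathrm{Fin}$ and without shared processes, we also obtain decidability for hierarchies of processes of any finite depth (Theorem 14).

| Logic \ Processes | Some finite numbers | Uniform | Infinitely many |
|---|---|---|---|
| $\mathrm{FO}[\sim]$ | decidable [10] | **decidable** (Th. 13) | **decidable** (Th. 12) |
| prefix $\mathrm{FO}[\lesssim]$ | decidable [11] | **decidable** (Th. 13) | **decidable** (Th. 12) |
| $\mathrm{MSO}[\lesssim,\mathrm{Fin}]$ | not studied here | **decidable** (Th. 13) | **decidable** (Th. 12) |

*Table 1. The results of [10, 11] have no shared processes. The new results allow finitely many.*

## 3 $\mathrm{MSO}[\lesssim,\mathrm{Fin}]$ with infinitely many private processes

### 3.1 Round games

We first make the players symmetric. In each round of a *round game*, Environment and then System take a turn. A turn consists of a *public letter* from a finite alphabet and at most one move on a private process. The winning condition is an MSO sentence with $\mathrm{Fin}$, evaluated on the disjoint union of the ordered word of public letters and of the private processes with their local words.

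**Lemma 1.** *From an instance $(A,\mathbb P_{SE},\varphi)$ one can compute a round game that System wins if and only if it has a winning strategy for $\varphi$. If $\mathbb P_{SE}=\emptyset$, the winning condition is just $\varphi$, evaluated on the private processes.*

*Proof.* Environment's public letters are *wait*, *grant* and its shared moves. System's are *none* and its shared moves, called *proposals*. The shared actions of a play are Environment's shared moves in even rounds, and the proposals immediately followed by *grant*.

Call a play fair if it has finitely many proposals, or infinitely many granted proposals, or infinitely many private System moves. The winning condition says that if the play is fair, then $\varphi$ holds. It is expressible because $\mathbb P_{SE}$ is finite.

Let $\mathcal S$ be winning for $\varphi$. In the round game, System builds a data word $w$ and queues Environment's private moves. After a turn of Environment, it appends to $w$ the new shared action, if any. In odd rounds it then transfers the head of the queue, if any, to $w$. Finally it computes $\mathcal S(w)$. A private move is played and appended to $w$, while a shared move is proposed.

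Consider a fair play. If $w$ has infinitely many System moves, it is compatible and fair. Otherwise, from some round on, $w$ grows by at most one letter per round and $\mathcal S$ always returns $\varepsilon$. Again $w$ is compatible and fair. So $\varphi$ holds.

Conversely, take a winning strategy in the round game. System maintains a virtual play following it, and queues its own private moves. Call the situation *busy* if the queue is nonempty or the last public letter is a proposal. If the situation is not busy but would become so after some rounds in which Environment only waits, append these rounds. Then let $\mathcal S$ return the head of the queue, or failing that the proposal, or failing that $\varepsilon$. Real moves are recorded as follows:

- a move of Environment is played in the next even round, after a waiting round if necessary;
- an executed proposal gives a round with *grant*;
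- an executed private move is dequeued and gives a waiting round.

Let $w$ be compatible and fair, so that every queued move is executed. If $w$ is finite, complete the virtual play by waiting rounds, which produce no move or proposal. The virtual play has the same shared actions and local words as $w$. If $w$ has infinitely many System moves, the play is fair. Otherwise the situation is eventually never busy, so there are finitely many proposals. In both cases $\varphi$ holds. ∎

The *$K$-count* of a set is its cardinality if this is less than $K$, and otherwise the word "finite" or "infinite", as appropriate. A *colouring* is a partition of a set of finite or infinite words into finitely many regular languages. The next lemma is an instance of the composition method [15].

**Lemma 2.** *Given a round game, one can compute $K\ge1$ and colourings of the public words and of each player's local words with the following property. The winner of a play is a computable function of the colour of the public word and of the $K$-counts of the sets of private processes of each player and colour.*

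*Proof.* Use set variables only, record free variables as extra bits on letters, and treat a process as the first letter of its local word. We argue by induction on formulas. Atoms are immediate. For instance, $\mathrm{Fin}(Y)$ says that $Y$ meets finitely many words, each in a finite set. Boolean operations are handled by common refinement.

Suppose that $\psi$ needs threshold $K$ and $r$ colours. For $\exists Y\psi$, colour a word by the set of colours it can receive when bits for $Y$ are added. If two sets have the same $rK$-count, then any partition of one into $r$ parts is matched by a partition of the other with the same $K$-counts. So the new colours and their $rK$-counts determine the truth of $\exists Y\psi$. It is computed by trying the finitely many ways of splitting these counts. ∎

### 3.2 Approximating one process

Let $z$ range over the infinite sequences of turns of one player. A *procedure of level $i$* is a Turing machine whose oracle is the $(i-1)$-th Turing jump of $z$. Procedures may have an integer parameter, and all our constructions are uniform in it.

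By Post's theorem [16], procedures of level $i$ enumerate exactly the $\Sigma^0_i$ properties of $z$. A procedure of level $i+1$ can decide such properties. In particular, it can find the last output of a procedure of level $i$ that prints a finite nonempty sequence. In the other direction, we use the classical true stages argument.

**Lemma 3.** *Suppose that a procedure of level $i+1$ prints a finite or infinite sequence $\sigma$. Then a procedure of level $i$ prints finite sequences $\sigma_0,\sigma_1,\dots$, called guesses, such that every finite prefix of $\sigma$ is a prefix of almost all guesses, and infinitely many guesses are prefixes of $\sigma$.*

*Proof.* At level $i$, enumerate the oracle of level $i+1$ without repetition as $k_0,k_1,\dots$. Obtain $\sigma_t$ by running the procedure for $t$ steps with oracle $\{k_0,\dots,k_t\}$, stopping at the first query that is at least $k_t$. Since $k_t\to\infty$, any finite part of the true computation is reproduced for large $t$. For the infinitely many $t$ such that $k_s>k_t$ for all $s>t$, every answer is correct. ∎

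Thus a finite sequence is a prefix of almost all guesses exactly when it is a prefix of $\sigma$. The lemma remains true if we truncate guesses just before they violate a decidable property shared by all finite prefixes of $\sigma$.

A *tower* is a decidable set $X$ with decidable preorders $\le_1,\le_2,\dots$, whose equivalences are written $\equiv_i$, such that:

- $x\le_{i+1}y$ implies $x\equiv_i y$;
- no $\le_i$ has an infinite strictly increasing sequence;
- $\le_h$ is antisymmetric for some given $h$, the *height*.

Above the height, $\le_i$ is equality. An *$i$-class* is a class of $\equiv_i$, and $X$ is the only $0$-class. We write $\mathrm{Up}_i$ for the family of $\le_i$-upward closed sets and ${\uparrow_i}$ for upward closure. Every union of $(i-1)$-classes belongs to $\mathrm{Up}_i$.

A map $z\mapsto g(z)\in X$ is *approximable* if the relation $x\le_i g(z)$ is $\Sigma^0_i$ for every $i$. Equivalently, for every $i$, a procedure of level $i$ prints a $\le_i$-increasing sequence that reaches the $i$-class of $g(z)$ and stays there. Indeed, it suffices to enumerate the elements below $g(z)$ and to move to a strictly larger one whenever possible. This gives a finite, nonempty, strictly increasing sequence, which we call the *$i$-chain* of $g$. Only levels up to the height matter, since $g(z)$ is computable at the next level.

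**Lemma 4.** *Given a colouring of local words, one can compute a finite tower $X$ of height 2, with coloured elements, such that:*

1. *if a procedure of level 1 prints a word $u(z)$, then some approximable $g$ is such that $g(z)$ always has the colour of $u(z)$;*
2. *if $g$ is approximable, then some procedure of level 1 prints a word with the colour of $g(z)$.*

*Proof.* Add a padding letter, which the colouring ignores. By McNaughton's theorem [13], there is a complete deterministic automaton in which the set of states visited infinitely often determines the colour. Let $X$ consist of the sets arising in this way, called loops. Put $L\le_1L'$ if $L'$ is reachable from $L$, and $L\le_2L'$ if $L\supseteq L'$.

For 1, pad $u(z)$ at each step without output, and let $g(z)$ be the loop of the resulting run. Then $L\le_1g(z)$ says that the run visits a state reachable from $L$, which is $\Sigma^0_1$. And $L\le_2g(z)$ says that the run eventually stays in $L$, which is $\Sigma^0_2$.

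For 2, follow the 1-chain, and let $C$ be the strongly connected component of its current element. Whenever $C$ is new, steer the automaton into it. Truncate the $t$-th guess for the 2-chain to a decreasing sequence of loops in $C$, put $C$ in front, and call the result $\tau_t$.

At stage $t$, walk to the last loop of $\tau_t$ and follow a nonempty closed walk visiting exactly its states. If $C$ has not changed, do this inside the last loop of the common prefix of $\tau_{t-1}$ and $\tau_t$. By Lemma 3, the run eventually stays in $g(z)$ and tours it infinitely often. ∎

### 3.3 Approximating infinitely many processes

Fix $K\ge1$ and a finite tower $X$ of height $h$. A *population* is a map $m:X\to\mathbb N\cup\{\omega\}$ with infinite sum. We write $m(U)$ for its sum over $U$. We first define the *heavy* elements of a population, which are those where surplus processes will be hidden.

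**Lemma 5.** *One can compute $B\ge K$ and a map $m\mapsto H(m)\subseteq X$ with the following properties, where $\widehat m$ equals $\omega$ on $H(m)$ and $m$ elsewhere.*

- *(H1) If $m(x)\ge B$ then $x\in H(m)$, and if $x\in H(m)$ then $m(x)\ge K$.*
- *(H2) For $U\in\mathrm{Up}_i$, the statement "$U$ meets $H(m)$" is a positive Boolean combination of conditions $m(U')\ge k$, with $U'\in\mathrm{Up}_i$ and $k\le B$.*
- *(H3) $H(\widehat m)=H(m)$.*

*Proof.* Set $K_h=K$. For $i=h,\dots,1$, with $p,q$ ranging over $i$-classes, define
$$T_i(p)=K_i+\sum_{q>_ip}T_i(q),\qquad K_{i-1}=\sum_pT_i(p),$$
and let $B=K_0$. Call $p$ *large* if $m({\uparrow_i}q)\ge T_i(q)$ for some $q\ge_ip$. The $0$-class is heavy. An $i$-class $p$ is heavy if it is large, lies in a heavy $(i-1)$-class, and satisfies $m(p)\ge K_i$. Let $H(m)$ be the union of the heavy $h$-classes. Then (H1) holds.

By the choice of $K_{i-1}$, a heavy $(i-1)$-class contains an $i$-class $p$ with $m(p)\ge T_i(p)$, which is heavy. So a class is heavy exactly when it meets $H(m)$.

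By the choice of $T_i$, a maximal large class $p$ satisfies $m(p)\ge K_i$. Hence, for $i\le h$, a set $U\in\mathrm{Up}_i$ meets $H(m)$ exactly when it contains a large $i$-class lying in a heavy $(i-1)$-class. This has the form required by (H2), because classes and upward closed sets of lower levels belong to $\mathrm{Up}_i$. For $i>h$, the definition of $H(m)$ itself has that form.

For (H3), we show by induction on $i$ that an $i$-class $p$ heavy for $\widehat m$ is heavy for $m$; the converse is clear. If $\widehat m({\uparrow_i}q)\ge T_i(q)$, then either ${\uparrow_i}q$ meets $H(m)$ or $m$ agrees with $\widehat m$ on it. In both cases $q$ is large for $m$. Hence $p$ is large for $m$. Similarly, either $p$ meets $H(m)$ or $m(p)=\widehat m(p)\ge K_i$. ∎

The *finite part* of $m$ at level $i$ is
$$F_i(m)=\{x: m({\uparrow_i}x)<\omega\},\qquad F_0(m)=\emptyset .$$
It belongs to $\mathrm{Up}_i$ and grows with $i$. We now define preorders $\sqsubseteq_i$ on populations, with equivalences $\approx_i$, where $\approx_0$ relates all populations. Let $m\sqsubseteq_im'$ if:

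- (a) $m\approx_{i-1}m'$;
- (b) $\widehat m(U)\le\widehat{m'}(U)$ for all $U\in\mathrm{Up}_i$;
- (c) for $F=F_{i-1}(m)$, we have $m(F)=m'(F)$, and $m(U)\le m'(U)$ for all $U\in\mathrm{Up}_i$ contained in $F$.

Condition (c) forces equal counts on each $(i-1)$-class in $F$, so $F\subseteq F_{i-1}(m')$. Transitivity follows. Along an increasing sequence, $F_{i-1}$ stabilises, and then the numbers compared in (b) and (c) range over a finite set. Also, $\approx_{h+2}$ is equality, because $F_{h+1}(m)$ is the set where $m$ is finite. The populations therefore form a tower $\mathrm{Pop}(X)$ of height $h+2$.

We shall also use the sets
$$D_i(m)=\{x:{\uparrow_i}x\text{ meets }H(m)\},\qquad G_i(m)=F_{i-1}(m)\cup(X\setminus D_i(m)).$$
By (b), $D_i$ grows along $\sqsubseteq_i$. The maximal $i$-classes of $D_i(m)$ meet $H(m)$, and $G_i(m)\subseteq F_i(m)$. Since $m(q)=m({\uparrow_i}q)-m({\uparrow_i}q\setminus q)$ when these numbers are finite, we get:

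(P) If $m\approx_im'$, then $m$ and $m'$ have the same sets $F_0,\dots,F_{i-1},D_i,G_i$, and the same count on every $i$-class in $G_i$.

The population of a sequence $(x_n)_{n\in\mathbb N}$ in $X$ counts the occurrences of each element.

**Lemma 6.** *If maps $g_n$ into $X$ are approximable uniformly in $n$, then the population $g(z)$ of $(g_n(z))_n$ is approximable in $\mathrm{Pop}(X)$.*

*Proof.* For $U\in\mathrm{Up}_i$ and finite $k$, the condition $g(z)(U)\ge k$ is $\Sigma^0_i$. We check by induction on $i$ that $m\sqsubseteq_ig(z)$ is $\Sigma^0_i$.

Condition (a) is decided at level $i$ from the $(i-1)$-chain. For (b), the inequality $\widehat{g(z)}(U)\ge k$ holds exactly when $U$ meets $H(g(z))$, or $k$ is finite and $g(z)(U)\ge k$. This is $\Sigma^0_i$ by (H2). Condition (c) is void for $i=1$. For $i>1$ it consists of finite lower bounds and of the bound $g(z)(F)\le m(F)$, which is $\Pi^0_{i-1}$. ∎

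The converse holds up to a surplus that $K$-counts cannot detect.

**Lemma 7.** *Let $g$ be approximable in $\mathrm{Pop}(X)$. There are maps $g_n$ into $X$, approximable uniformly in $n$, whose population is obtained from $g(z)$ by adding finitely many occurrences of elements of $H(g(z))$.*

*Proof.* We write $g$ for $g(z)$. We use Hall's theorem in the following form. Suppose that finitely many tokens lie on a finite poset whose elements have capacities. If no upward closed set holds more tokens than its total capacity, then the tokens can be moved upwards so as to respect every capacity.

For $i=h+3,\dots,1$ we construct a procedure $\Lambda_i$ of level $i$. It creates tokens on $i$-classes, moves them upwards for $\le_i$, and sometimes declares a set *closed*. A token stays in its $(i-1)$-class and eventually stops moving. Let $\nu_i(q)$ be the number of tokens of $\Lambda_i$ that end in $q$. We ensure three properties.

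- (I1) $\Lambda_i$ closes a finite increasing sequence of sets $F_{i-1}(m)$ with $m\sqsubseteq_ig$, ending with $F_{i-1}(g)$. It never creates a token in a set it has closed.
- (I2) If $i\ge2$, it creates exactly $g(p)$ tokens in each $(i-1)$-class $p\subseteq F_{i-2}(g)$.
- (I3) If $i\le h+2$ and $q$ is an $i$-class with $\nu_i(q)\neq\nu_{i+1}(q)$, then $q$ meets $H(g)$, $q\subseteq F_i(g)$, and $\nu_{i+1}(q)<\nu_i(q)<\omega$.

The procedure $\Lambda_{h+3}$ computes $g$. It creates $g(x)$ tokens on each $x$ where $g$ is finite, closes the set of these elements, and creates infinitely many tokens on each other element.

Now suppose that $\Lambda_{i+1},\dots,\Lambda_{h+3}$ are constructed. By (I3) at these levels, for every $i$-class $q$, the number $\nu_{i+1}(q)$ is infinite exactly when $g(q)$ is, and equals $g(q)$ if $q$ misses $H(g)$. In the construction of $\Lambda_i$, "class" means $i$-class.

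*Opening a phase.* The procedure $\Lambda_i$ follows the $i$-chain of $g$. Each element $m$ of the chain opens a phase, for which we write $F=F_{i-1}(m)$, $D=D_i(m)$ and $G=G_i(m)$. Throughout the phase, the following holds.

$(*)$ Each class $q\subseteq G$ holds exactly $m(q)$ tokens, except that maximal classes of $D$ may hold a finite surplus.

Let $m^-,F^-,D^-$ refer to the previous phase. In the first phase there are no tokens yet, and $F^-=\emptyset$. We establish $(*)$ in three steps.

1. Inside $F^-$, set the surplus aside. By (c) and Hall's theorem, move the other tokens so that each class $q$ holds exactly $m(q)$ of them.
2. The complement of $F^-$ is a union of $(i-1)$-classes. An upward closed set $U$ inside it holds at most $\widehat{m^-}(U)$ tokens: this bound is $\omega$ if $U$ meets $D^-$, and follows from $(*)$ otherwise. By (b) and Hall's theorem, move these tokens so that each class $q$ holds at most $\widehat m(q)$. Then create tokens in each class $q\subseteq G\setminus F^-$ until it holds at least $m(q)$.
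3. All surplus tokens in $G$, and all tokens outside $G$, now lie in $D$. Move them to maximal classes of $D$, and close $F$.

*During a phase.* Let $\sigma$ be the sequence of creations and closings of $\Lambda_{i+1}$, where a creation records only an $i$-class. Take guesses for $\sigma$ from Lemma 3. Truncate them so that they contain only creations and closings of sets in $\mathrm{Up}_i$, with no creation in a set already closed. For a prefix $\rho$ of a guess, let $G(\rho)$ be the union of $G$ and the sets closed in $\rho$.

Every token outside $G$ is attached to a prefix $\rho$ of the current guess, and lies outside $G(\rho)$. When the phase opens, the current guess is empty, and all these tokens are *discarded* and attached to it. When a new guess arrives, let $\rho$ be its longest common prefix with the previous one, and do the following.

- Each token attached to a prefix longer than $\rho$ is discarded, attached to $\rho$, and moved upwards to a class that is maximal among those outside $G(\rho)$.
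- For each creation outside $G$ that follows $\rho$ in the new guess, a token is created in that class. It is attached to the prefix ending with this creation.

*Verification.* Property (I1) holds by construction. For (I2), the first phase creates exactly $m(p)$ tokens in $p$ and then closes a set containing $p$. By (P), $m(p)=g(p)$.

For (I3), consider the last phase, where $m\approx_ig$. If $q\subseteq G$, then $\nu_{i+1}(q)=g(q)$. This follows from (I2) for $\Lambda_{i+1}$ when $q\subseteq F$, and otherwise from the fact that $q$ misses $H(g)$. So (P) and $(*)$ give (I3) for $q$.

Let $q$ lie outside $G$. By Lemma 3, the tokens in $q$ that are never discarded correspond bijectively to the creations in $q$ listed in $\sigma$. There are $\nu_{i+1}(q)$ of them.

Suppose that a discarded token also ends in $q$. The prefix it is attached to can only shrink, so it is eventually a fixed prefix $\rho$ of $\sigma$, and $q$ is maximal outside $G(\rho)$. By (I1) and (P), there are two cases.

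- If $G(\rho)=G$, then $q$ is maximal in $D$, so it meets $H(g)$.
- Otherwise $G(\rho)=F_i(m')$ for some $m'\sqsubseteq_{i+1}g$. Maximality gives $m'(q)=\omega$. As $q\in\mathrm{Up}_{i+1}$, condition (b) shows that $q$ meets $H(g)$.

In both cases $G(\rho)\subseteq F_i(g)$. If $q$ is outside $F_i(g)$, it is thus maximal outside $F_i(g)$. Then $g(q)=\omega$ and $\nu_i(q)=\nu_{i+1}(q)=\omega$.

If $q\subseteq F_i(g)$, consider the prefix of $\sigma$ that ends by closing $F_i(g)$. From some time on, all guesses extend it. Tokens created after that time remain attached to extensions of it, and never enter $q$. So $\nu_i(q)$ is finite. This proves (I3).

*Assembling the levels.* The procedure $\Lambda_1$ creates infinitely many tokens. Match $n$ with the $n$-th one.

Suppose that $n$ is matched with the $k$-th token of $\Lambda_i$, in order of creation, among those ending in the $i$-class $q$. A procedure of level $i+1$ can compute $q$ and $k$. It runs $\Lambda_{i+1}$ until either a $k$-th token is created inside $q$, or a set containing $q$ is closed. One of these events occurs, by (I1) and (I3). In the first case $n$ is matched with that token. In the second case $n$ becomes *spare*, and $q$ meets $H(g)$. By (I3), only finitely many integers become spare, and every token of $\Lambda_{h+3}$ is matched exactly once.

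At each level, a matched integer follows its token. A spare integer starts level $j$ in a $(j-1)$-class $p$ that meets $H(g)$. It waits for an element $m$ of the $j$-chain such that $D_j(m)$ meets $p$. From then on it keeps to a maximal $j$-class of the current set $D_j(m)$ inside $p$, moving upwards when necessary. So it ends in a $j$-class that meets $H(g)$.

The final classes of $n$ at successive levels are nested, and determine an element $g_n(z)$. The moves just described show that $g_n$ is approximable uniformly in $n$, and the population is as required. ∎

### 3.4 Finite descriptions of populations

The tower $\mathrm{Pop}(X)$ is infinite. We now assume that $X$ has height 2, and describe the four levels of $\mathrm{Pop}(X)$ by finite objects.

The *profile* $\overline m$ of $m$ is the population obtained by lowering all finite values above $B$ to $B$. There are finitely many profiles. By Lemma 5, the profile determines $\widehat m$ and all the sets $F_i(m)$. In particular $m\approx_1\overline m$, which settles level 1. Profiles also suffice for levels 3 and 4.

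**Lemma 8.** *Let $R$ be one of $\approx_2,\sqsubseteq_3,\approx_3,\sqsubseteq_4$. If $m\mathrel Rm'$, then $\overline m\mathrel R\overline{m'}$. If $\overline m\mathrel R\alpha$ for a profile $\alpha$, one can compute $m'$ with profile $\alpha$ such that $m\mathrel Rm'$.*

*Proof.* Let $i$ be the index of $R$. Classes of level at least 2 are singletons. Unfolding the definition therefore shows that $m\mathrel Rm'$ holds exactly when $\overline m\mathrel R\overline{m'}$ and $m=m'$ on $F_{i-1}(m)$. For the second claim, let $m'$ equal $m$ on this set and $\alpha$ elsewhere. ∎

Level 2 is different. A finite part can change there, and the number of possible changes depends on its size. We record this number in a counter.

A *counter graph* is a finite rooted directed graph whose edges may *set* or *decrement* counters. Along any path from the root, each counter is set at most once, and is decremented only after being set. Every cycle contains a decrement. A *run* is a path from the root, together with a natural number for each counter it sets, such that no counter becomes negative. There is no infinite run.

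**Lemma 9.** *One can compute a counter graph, whose vertices other than the root are labelled by profiles, together with two computable translations:*

1. *from strictly $\sqsubseteq_2$-increasing sequences of populations to runs;*
2. *from runs to $\sqsubseteq_2$-increasing sequences of populations.*

*Both produce one step of output for each step of input, and the $k$-th label is the profile of the $k$-th population.*

*Proof.* Here the order on $X$ is $\le_2$. Put $T(x)=B+\sum_{y>x}T(y)$ and $B'=\sum_xT(x)$. There is one counter per 1-class.

A vertex other than the root is a pair $(\alpha,\mu)$. Its label $\alpha$ is a profile, and $\mu:F_1(\alpha)\to\{0,\dots,B',\infty\}$ satisfies $\min(\mu(x),B)=\alpha(x)$. Elements with $\mu(x)=\infty$ are called *reservoirs*. They stand for large finite numbers.

For a 1-class $C$, write $\mu\rightsquigarrow_C\mu'$ if some matrix over $\mathbb N\cup\{\infty\}$, supported on the pairs $x\le y$ of $C$, has row sums $\mu$ and column sums $\mu'$ on $C$. Its finite entries can be taken to be at most $B'$, so this relation is decidable.

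The root has an edge to every $(\alpha,\mu)$, setting the counters of the classes in $F_1(\alpha)$. For a set $\Delta$ of 1-classes in $F_1(\alpha)$, there is an edge from $(\alpha,\mu)$ to $(\alpha',\mu')$ if:

- $\alpha\approx_1\alpha'$, condition (b) holds for $\alpha,\alpha'$ at level 2, and $F_1(\alpha)\subseteq F_1(\alpha')$;
- $\mu\rightsquigarrow_C\mu'$ for $C\in\Delta$, and $\mu=\mu'$ on the rest of $F_1(\alpha)$;
- $\Delta$ is nonempty, or the inclusion above is strict, or an inequality in (b) is strict.

This edge decrements the counters of $\Delta$ and sets those of $F_1(\alpha')\setminus F_1(\alpha)$. We obtain a counter graph.

*First translation.* For a step from $m$ to $m'$, let $\Delta$ consist of the classes in $F_1(m)$ on which they differ. When a class $C$ enters the finite part of a population $m$, set its counter to $2^{|C|}m(C)$. This suffices, since each later change on $C$ increases the count of one of its upward closed subsets.

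It remains to choose the reservoirs; on other elements, $\mu$ is the actual count. Call $x\in C$ *crowded* if $m({\uparrow}x)\ge T(x)$ and $m(x)\ge B$. An element that is not crowded has $m(x)<T(x)$. When $C$ enters the finite part, all its crowded elements are reservoirs. After a change, the reservoirs are the crowded elements lying weakly above an old reservoir.

Every old reservoir $x$ has a new one weakly above it: take a maximal $y\ge x$ with $m'({\uparrow}y)\ge T(y)$. By (c) and Hall's theorem, some finite matrix supported on the order has row sums $m$ and column sums $m'$ on $C$. Put $\infty$ in every entry $x\le y$ from an old reservoir to a new one. This witnesses $\mu\rightsquigarrow_C\mu'$.

We must also bound the other counts by $B'$. Let $E\subseteq C$ be the set of elements with no reservoir weakly below them. It is downward closed and grows with time. The count of a downward closed subset of $C$ never increases, and an element is not crowded when it enters $E$. Hence $m(E)\le\sum_{x\in E}T(x)\le B'$ at all times. Outside $E$, an element that is not a reservoir is not crowded, so its count is also at most $B'$.

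*Second translation.* Let $M(0)=B$ and $M(k+1)=|X|(M(k)+B')$. At a vertex $(\alpha,\mu)$, we keep a population equal to $\alpha$ outside $F_1(\alpha)$, and to $\mu$ where $\mu$ is finite. On a reservoir whose counter has value $k$, its count is finite and at least $M(k)$.

This can be arranged when the counter is set. When it drops from $k+1$ to $k$, take a matrix witnessing $\rightsquigarrow_C$ and keep its finite entries. Divide the rest of the count of each reservoir evenly among the infinite entries of its row. Each of them receives at least $M(k)$. The column sums give the next population on $C$, and (c) holds. ∎

### 3.5 Games with counters and a stack

A *counter game* is played on a counter graph whose vertices and counters are divided between the players. All counters used by one edge have the same owner. The owner of a counter chooses its value when it is set, and loses if it is decremented at zero. A player who cannot move loses. All plays are finite.

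**Lemma 10.** *The winner of a counter game is computable.*

*Proof.* Subdivide edges so that each performs at most one operation, and record in the vertices the order in which counters were set. Let $N$ be the resulting number of edges. Forget the values, and declare an infinite play lost by the owner of the earliest set counter among those decremented infinitely often. This is a finite parity game, so its winner $P$ is computable and has a positional winning strategy [7].

Let $P$ follow that strategy in the counter game. When setting a counter $c$, it chooses $(s+1)N$, where $s$ is the sum of the current values of the earlier counters. These counters are decremented at most $s$ more times before the play ends. In an interval without such a decrement, no edge decrementing $c$ is used twice, since repeating the resulting cycle would defeat the positional strategy. So $c$ is never decremented at zero. As $P$ is never stuck either, $P$ wins. ∎

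Runs will be printed at level 2, whereas public letters must be chosen in real time. The next game lets the players revise their runs while they exchange public letters.

A *stack game* has a finite arena $V$ without dead ends, in which the players alternate, and a counter graph for each player. There is one stack, initially empty. Each entry belongs to a player and is an edge of that player's counter graph, with values for the counters it sets. Read from the bottom, the entries of each player must form a run.

When moving in $V$, a player may either push one of its own entries, or *cut*, which removes one of its own entries and everything above. An entry that is never removed is *permanent*. As runs are finite, there are finitely many permanent entries. The winner is given by a function of the set of vertices of $V$ visited infinitely often and of the end vertices of the two permanent runs.

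**Lemma 11.** *In a stack game, one of the players has a computable winning strategy, and one can compute which.*

*Proof.* An *exit* is a triple $(P,v,I)$, consisting of a player, a vertex and a set of vertices. For a stack $s$, a vertex $v$ and a set $Y$ of exits, define a game $\Gamma(s,v,Y)$. It starts from $v$ with stack $s$, and the entries of $s$ cannot be removed. Instead of operating on the stack, a player $P$ moving to $v'$ may *leave*. The play then ends with exit $(P,v',I)$, where $I$ is the set of visited vertices, and System wins if this exit is in $Y$. The original game is the case where $s$ is empty and whoever leaves loses.

We prove determinacy by induction on $s$, assuming it for all extensions $se$ by one entry. This induction is well founded because there is no infinite run.

Define a game $\Gamma^\circ(s,v,Y)$ in which pushes are replaced by *claims*. When moving to $v'$, player $P$ may claim a set $Y'$ of exits. The claim is allowed if, for some entry $e$ that $P$ could push, $P$ wins the game from $(se,v')$ in which its winning exits are those of $Y'$. The opponent then chooses $(Q,v'',I)\in Y'$, losing if there is none, and the vertices of $I$ count as visited. If $Q\ne P$, then $Q$ leaves at $v''$. If $Q=P$, then $P$ either leaves at $v''$ or lets the play continue from $v''$. Infinite plays are judged with permanent stack $s$. This is a finite Muller game, so it is effectively determined with finite memory [5].

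We show that its winner $R$ also wins $\Gamma(s,v,Y)$, by simulating a play of $\Gamma^\circ$.

- When its strategy makes a claim, $R$ pushes a witness $e$ and follows a strategy that justifies the claim.
- Suppose that the opponent pushes $e$ and moves to $v'$. Let $Y^*$ be the set of answers that $R$'s strategy would give to the allowed claims at this point. The complement of $Y^*$ is not an allowed claim, since the answer would lie both inside and outside $Y^*$. By the induction hypothesis, $R$ therefore wins from $(se,v')$ with winning exits $Y^*$. It follows such a strategy.

In both cases, cutting at $e$ or leaving $\Gamma(s,v,Y)$ counts as an exit from the inner game. That exit is the answer to a claim in a play of $\Gamma^\circ$ consistent with $R$'s strategy, and the simulation resumes there. If $R$ exits from its own entry, its strategy in $\Gamma^\circ$ decides between cutting and leaving. If some inner game never exits, $R$ wins because it wins that game. Otherwise the play has the same outcome as the simulated one.

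It remains to compute the winner. The winner of $\Gamma^\circ(s,v,Y)$ is given by a monotone Boolean function of statements of two forms:

- for some entry $e$ of System, System wins $\Gamma(se,v',Y')$;
- for every entry $e$ of Environment, System wins $\Gamma(se,v',Y')$.

This function depends only on $v$, $Y$ and the end vertices of the two runs in $s$. We compute a positive formula for it by solving finitely many Muller games.

The recursive evaluation of these formulas is a counter game. System resolves disjunctions and chooses $e$ in statements of the first form. Environment resolves conjunctions and chooses $e$ in statements of the second form. Lemma 10 thus gives the winner of any $\Gamma(s,v,Y)$, once the values of the counters already set in $s$ are stored in the vertices. In particular, allowed claims are decidable and their witnesses can be found by search. The strategy above is therefore computable. ∎

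### 3.6 Decidability

We can now prove the main result.

**Theorem 12.** *$\mathrm{DynSynth}(\mathrm{MSO}[\lesssim,\mathrm{Fin}])$ is decidable. Moreover, in every round game one of the players has a computable winning strategy, and one can compute which.*

*Proof.* By Lemma 1, it suffices to prove the second statement. Apply Lemma 2, and let $X_S,X_E$ be the towers given by Lemma 4. The winner of a play is determined by the public colour $c$ and by the profiles of the two populations. By (H1), it does not change when finitely many heavy elements are added to a population.

*Levels 4 and 3.* Let $W_4(c)$ be the set of pairs of profiles that are winning for System. For $i=3,2$, let $W_i(c)$ be the set of pairs $(\alpha_S,\alpha_E)$ for which System wins the following game. Environment and System alternately name profiles. The first profile of player $P$ is $\approx_i$-equivalent to $\alpha_P$, and its successive profiles increase weakly for $\sqsubseteq_{i+1}$. System wins if the current pair eventually stays in $W_{i+1}(c)$.

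These are finite co-Büchi games, so we can compute the sets $W_i(c)$ and winning strategies. Each $W_i(c)$ is invariant under $\approx_i$. Hence membership in $W_{i+1}(c)$ stabilises in every play.

*Levels 2 and 1.* Build a stack game with the counter graphs of Lemma 9. A vertex of the arena records whose turn it is, the state of a deterministic Muller automaton for the public colour, and an *announcement* for each player. An announcement is a profile, and is initially absent. On its turn, a player chooses a public letter. It may also make its first announcement, or increase its announcement strictly for $\sqsubseteq_1$.

A player is *honest* if it has made an announcement, its permanent run is nonempty, and the last label of that run is $\approx_1$-equivalent to its final announcement. If both players are honest, System wins when the pair of last labels is in $W_2(c)$. If only one is honest, that player wins. If neither is, Environment wins.

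By Lemma 11, we can compute the winner $P$ of this stack game. We construct a computable winning strategy for $P$ in the round game, which proves the theorem.

*Reading the opponent.* Let $Q$ be the opponent and $z$ the sequence of its turns. By Lemmas 4 and 6, the colours of its local words are described by an approximable population $g_Q(z)$. Translate the 2-chain of $g_Q$ into a run $\sigma$ by Lemma 9, and take guesses for $\sigma$, truncated to runs.

Player $P$ simulates the stack game against a virtual $Q$, and plays the public letters prescribed by its winning strategy. It executes procedures of level 1 at the rate of one step per round, pausing when they ask for a turn not yet played. The virtual $Q$ copies the public letters of the real one, and announces the profiles of the 1-chain of $g_Q$. If its entries do not form a prefix of the current guess, it cuts at the first offending entry. Otherwise it pushes the next entry of the guess, if any.

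We claim that the permanent run of $Q$ is $\sigma$. It is a prefix of almost all guesses, hence of $\sigma$. Suppose that it is a proper prefix. Let $s$ be the stack of permanent entries, and consider times when $s$ is in place and all further guesses extend $\sigma$.

The stack cannot equal $s$ at a turn of $Q$, since $Q$ would push the next step of $\sigma$ and this entry would be permanent. So there is an entry just above $s$, and it is eventually removed by its owner. If the owner is $P$, the stack equals $s$ at the next turn of $Q$. If the owner is $Q$, then $P$ either leaves the stack at $s$ or pushes its own entry, which brings us back to the previous case. This contradiction proves the claim.

Thus $Q$ is honest. Since $P$ wins, it is honest too, and the pair of last labels is favourable to $P$: it lies in $W_2(c)$ if $P$ is System, and outside it otherwise.

*Choosing a population.* The permanent run of $P$ can be printed at level 2. Lemma 9 translates it into a $\sqsubseteq_2$-increasing sequence of populations, with last element $m_2$.

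For $i=2,3$, a procedure of level $i+1$ can compute $m_i$, and also $c$, which is determined by finitely many $\Sigma^0_2$ properties of $z$. It plays $P$'s winning strategy in the game defining $W_i(c)$. Each move of $Q$ is the profile of the latest element printed in the $(i+1)$-chain of $g_Q$. These moves are legal by Lemma 8.

By the same lemma, the procedure lifts $P$'s moves to a $\sqsubseteq_{i+1}$-increasing sequence of populations in the $\approx_i$-class of $m_i$. Let $m_{i+1}$ be the first element in the final $\approx_{i+1}$-class of this sequence. The profiles of $m_{i+1}$ and $g_Q(z)$ are favourable to $P$ with respect to $W_{i+1}(c)$.

Put $g_P(z)=m_4$. The announcements of $P$ and the three sequences just constructed show that $g_P$ is approximable. The profiles of $g_P(z)$ and $g_Q(z)$, together with $c$, are winning for $P$.

*Playing it.* Apply Lemma 7 to $g_P$, and then Lemma 4. We get procedures of level 1 that print a local word for each private process of $P$. Player $P$ interleaves these procedures and plays their outputs, at most one per round. The resulting colours are those of $g_P(z)$, up to finitely many additional heavy elements. So $P$ wins the play. ∎

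The computability claim concerns round games. When the strategy is transferred to the asynchronous semantics by Lemma 1, each move is found by a search, and $\varepsilon$ corresponds to a search that never succeeds.

## 4 Further decidability results

### 4.1 Uniform synthesis

**Theorem 13.** *$\mathrm{UnifSynth}(\mathrm{MSO}[\lesssim,\mathrm{Fin}])$ is decidable. It remains so if System must activate only finitely many processes in each execution.*

*Proof.* Let $\mathrm{Pool}(Y)$ state that $Y$ is a finite subset of $\mathbb P_E$ containing every private Environment process that acts. Let $\varphi^Y$ be $\varphi$ with all quantifiers restricted to elements outside $\mathbb P_E\setminus Y$. Compatibility and fairness do not depend on idle processes. Hence a strategy is uniformly winning for $\varphi$ exactly when it is winning for
$$\forall Y\,\big(\mathrm{Pool}(Y)\to\varphi^Y\big),$$
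and Theorem 12 applies. The additional requirement on System is expressible with $\mathrm{Fin}$ and can be added to $\varphi$. ∎

### 4.2 Hierarchies of processes

Suppose now that the private processes of each player are the nonempty sequences of at most $d$ natural numbers, and that the logic has a predicate for the parent relation between processes. For $d=3$, one may think of machines, their applications, and the threads of these applications.

**Theorem 14.** *Without shared processes, synthesis for $\mathrm{MSO}[\lesssim]$ with the parent relation is decidable over such hierarchies, where $d$ is part of the input.*

*Proof.* Lemma 1 applies unchanged and does not introduce $\mathrm{Fin}$. Define colourings of trees of processes by induction on their depth. A leaf is coloured by a colouring of its local word. The colour of a deeper tree is a function of the colour of the local word at its root and of the numbers, truncated at some $K$, of its immediate subtrees of each colour.

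The proof of Lemma 2, applied at each depth, shows that the specification is determined by such colours of the two hierarchies. Large finite numbers need not be distinguished from $\omega$ here. Indeed, the atoms do not distinguish them, and any two sets with at least $rK$ elements have matching partitions up to threshold $K$.

Call a colouring *representable* if both statements of Lemma 4 hold for it with some computable finite tower, of any height. Products of representable colourings are representable, using componentwise preorders. We show that counting the colours of an infinite family up to $K$ also preserves representability.

Let $X$ represent the colouring of one member of the family. Restrict $\mathrm{Pop}(X)$ to the populations with $m=\widehat m$. By (H1), this is a finite tower. By (H3), it contains $\widehat m$ for every population $m$, and $\widehat m$ has the same truncated counts as $m$. On this tower, (c) follows from (a) and (b). The proof of Lemma 6 thus shows that $z\mapsto\widehat{g(z)}$ is approximable, which gives the first statement of Lemma 4. A map approximable in the restricted tower is approximable in $\mathrm{Pop}(X)$, with the same chains, so Lemma 7 gives the second.

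By induction on $d$, each player's hierarchy is represented by a finite tower. We now repeat the proof of Theorem 12, with the elements of these towers serving as both populations and profiles. The counter graphs have no counters: they consist of the strict order $<_2$ and a root with an edge to every element. The sets $W_i(c)$ are defined from a common height of the towers down to 2. ∎

## 5 Conclusion

Infinitely many private processes do not make synthesis undecidable when the specification orders their actions only locally. This holds for full MSO with a finiteness predicate and finitely many shared processes, and it yields a decision procedure for uniform synthesis.

Two extensions remain open. The first is to allow $\mathrm{Fin}$ over hierarchies of processes, where Lemma 7 would have to be applied to towers that are already infinite. The second is to let the specification see the order in which each player activates its own processes, which would turn populations into words.
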